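\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hPi}{\hat{\Pi}}

\begin{document}
\title{Sharp Error Bounds for the Markov Depth:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Error Bounds for the Markov Depth}
\institute{}
\maketitle

\begin{abstract}
The aim of this note is to give a three-sentence proof of the non-asymptotic bound of Fern\'andez and Cl\'emen\c{c}on for the estimated depth of a Markov path. The only fact used is that a geometric mean lies between its smallest and largest terms. The argument lowers the constant from $7/4$ to $1$ and removes the assumption made on the estimated kernel. The refined form of the bound, which involves a harmonic mean, follows from one application of the arithmetic-geometric mean inequality, with $\sqrt{2}$ in place of $7/4$. Both constants are optimal for every path length.
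\end{abstract}

\section{Introduction}\label{sec:intro}

Statistical depth, which goes back to \cite{Tukey}, is a standard way of ranking multivariate observations from the most central to the most outlying. Fern\'andez and Cl\'emen\c{c}on \cite{FC} carried it over to trajectories of a Markov chain. Each step receives a depth relative to the transition law out of the current state, and the path is scored by the geometric mean of these numbers. Besides qualitative properties of this score (invariance, continuity) and its behavior on long random paths, they state a quantitative guarantee, \cite[Theorem~3]{FC}, which bounds the error made when the transition kernel is replaced by an estimate. A refined version appears in their appendix \cite[Theorem~4]{FC}.

This note gives a simpler proof of that guarantee, in both versions. The idea is to work with relative errors. \textit{The ratio of the estimated path depth to the true one is the geometric mean of the corresponding one-step ratios, so it cannot be farther from $1$ than the worst of them.} The argument of \cite{FC}, the only earlier one we know of, proceeds through two estimates for the logarithm and the exponential taken from \cite{Bullen}, an auxiliary theorem valid for small errors, and a separate case for large errors. None of these steps is needed. Removing the last one also repairs a gap, see Remark~\ref{rem:comparison}.

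The framework and the form of the bounds are due to \cite{FC}, and the two facts about means that we use are classical, see \cite[Chapter~II]{HLP}. The principle that a monotone homogeneous map does not amplify relative errors is also well known. It underlies the non-expansiveness of such maps in Thompson's metric, see \textit{e.g.} \cite{BNS}, or \cite{CT} for an additive counterpart. Our contribution is to observe that it gives the bound of \cite{FC} directly, and to determine the best constants.

The note is organized as follows. Section~\ref{sec:background} fixes the notation. The bounds are stated and compared with those of \cite{FC} in section~\ref{sec:bounds}, and section~\ref{sec:application} draws a consequence for anomaly scores. Section~\ref{sec:conclusion} concludes. Complete proofs are given in the Appendix; they use no result of \cite{FC}.

\section{Background and Preliminaries}\label{sec:background}

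We begin with the definitions and the two elementary inequalities required. Throughout, $n\geq 1$ is an integer, the index $i$ ranges over $\{0,\ldots,n-1\}$, and $\delta_y$ is the unit mass at $y$.

\subsection{Statistical Depth}

A depth $D$ assigns to each probability distribution $P$ on $\R^d$ a non-negative function $D_P$ on $\R^d$, whose large values indicate central points. The usual axioms, see \cite{ZS}, play no role here. We only need the following condition, labeled (P6'') in \cite{FC}.
\begin{itemize}
\item[(L)] {\sc (Lipschitz condition)} There are a class $\A$ of Borel sets and a constant $C_d<\infty$ such that, for all distributions $P,Q$ on $\R^d$ and all $y\in\R^d$,
\[
|D_P(y)-D_Q(y)|\leq C_d\|P-Q\|_{\A},
\]
where $\|P-Q\|_{\A}=\sup_{A\in\A}|P(A)-Q(A)|$.
\end{itemize}

\begin{example}\label{ex:halfspace}{\sc (Half-space depth on the line)}
For $d=1$, Tukey's depth is $D_P(y)=\min\{P((-\infty,y]),\,P([y,\infty))\}$. Replacing $P$ by $Q$ changes both terms, hence their minimum, by at most $\|P-Q\|_{\A}$, where $\A$ is the class of closed half-lines. Thus (L) holds with $C_1=1$.
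\end{example}

\subsection{Basic Properties of Geometric Means}

For non-negative numbers $r_0,\ldots,r_{n-1}$, we have $(\min_i r_i)^n\leq\prod_i r_i\leq(\max_i r_i)^n$, that is,
\begin{equation}\label{eq:between}
\min_i r_i\leq\Bigl(\prod_i r_i\Bigr)^{1/n}\leq\max_i r_i.
\end{equation}
For the refined bound only, we use the arithmetic-geometric mean inequality \cite[Theorem~9]{HLP}:
\begin{equation}\label{eq:amgm}
\Bigl(\prod_i r_i\Bigr)^{1/n}\leq\frac1n\sum_i r_i.
\end{equation}

\section{Error Bounds for the Markov Depth}\label{sec:bounds}

We recall the construction of \cite{FC}, then state the two bounds and their optimality.

\subsection{Markovian Sample Path Depth}

Let $E\subseteq\R^d$ be the state space. For a transition kernel $\Pi$ on $E$, we write $\Pi_x$ for the law of the next state when the current one is $x$.

\begin{definition}[Markovian path depth \cite{FC}]
The depth of a path $\x=(x_0,\ldots,x_n)\in E^{n+1}$ relative to $\Pi$ is
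\[
D_{\Pi}(\x)=\Bigl(\prod_i D_{\Pi_{x_i}}(x_{i+1})\Bigr)^{1/n}.
\]
\end{definition}

From now on, $\x\in E^{n+1}$ is an arbitrary path and $\Pi,\hPi$ are arbitrary transition kernels on $E$. In applications, $\hPi$ is an estimate of $\Pi$. We set
\[
a_i=D_{\Pi_{x_i}}(x_{i+1}),\qquad
b_i=D_{\hPi_{x_i}}(x_{i+1}),\qquad
\Delta_i=C_d\|\Pi_{x_i}-\hPi_{x_i}\|_{\A}.
\]
Thus $D_\Pi(\x)$ and $D_{\hPi}(\x)$ are the geometric means of the $a_i$ and of the $b_i$, and condition (L) gives $|a_i-b_i|\leq\Delta_i$.

\subsection{Non-asymptotic Guarantees}

Our first result is the bound of \cite[Theorem~3]{FC}, with a smaller constant and a weaker hypothesis.

\begin{theorem}\label{th:main}
Assume that $D$ satisfies {\rm (L)} and that $a_i\geq\epsilon>0$ for all $i$. Then
\begin{equation}\label{eq:main}
|D_\Pi(\x)-D_{\hPi}(\x)|\leq C_d\,\frac{D_\Pi(\x)}{\epsilon}\,\max_i\|\Pi_{x_i}-\hPi_{x_i}\|_{\A}.
\end{equation}
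\end{theorem}

In \cite{FC}, the right-hand side carries an extra factor $7/4$, and both $a_i$ and $b_i$ must exceed $\epsilon$. Here nothing is required of $\hPi$. When $\hPi$ is random, \eqref{eq:main} therefore holds for every realization, including those in which some step has estimated depth zero.

\medskip
\noindent{\bf A refined version.}
A single shallow step forces $\epsilon$ to be small. The next result replaces the worst step by an average over all steps.

\begin{theorem}\label{th:refined}
Assume that $D$ satisfies {\rm (L)} and that $m_i:=\min\{a_i,b_i\}>0$ for all $i$. Then
\begin{equation}\label{eq:average}
|D_\Pi(\x)-D_{\hPi}(\x)|\leq\min\{D_\Pi(\x),D_{\hPi}(\x)\}\;\frac1n\sum_i\frac{\Delta_i}{m_i}.
\end{equation}
If in addition $\Delta_i\leq m_i$ for all $i$, then
\begin{equation}\label{eq:harmonic}
|D_\Pi(\x)-D_{\hPi}(\x)|\leq\sqrt2\,C_d\,\frac{D_\Pi(\x)}{H}\,\max_i\|\Pi_{x_i}-\hPi_{x_i}\|_{\A},
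\end{equation}
where $H=n\big/\sum_i(a_ib_i)^{-1/2}$ is the harmonic mean of the numbers $\sqrt{a_ib_i}$.
\end{theorem}

This contains \cite[Theorem~4]{FC}, which asserts \eqref{eq:harmonic} with the larger constant $7/4$ when $\Delta_i<m_i$ at each of the $n$ steps.

\begin{proposition}\label{prop:sharp}{\sc (Optimal constants)}
For every $n\geq1$, the constants $1$ in \eqref{eq:main} and $\sqrt2$ in \eqref{eq:harmonic} are the best possible. This remains so for the half-space depth on the line, under the stricter hypotheses of \cite{FC}.
\end{proposition}

\section{Application to Anomaly Detection}\label{sec:application}

Suppose that a path is to be declared abnormal when $D_\Pi(\x)$ falls below a threshold, while only $\hPi$ is available. Since the hypothesis of Theorem~\ref{th:main} involves just one of the two kernels, we may exchange them and obtain a condition that can be checked on the data. If $\hat\epsilon:=\min_i b_i>0$ and $\max_i\Delta_i\leq\eta$, then
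\[
\Bigl(1-\frac{\eta}{\hat\epsilon}\Bigr)D_{\hPi}(\x)\leq D_\Pi(\x)\leq\Bigl(1+\frac{\eta}{\hat\epsilon}\Bigr)D_{\hPi}(\x).
\]
Any upper confidence bound $\eta$ for $\max_i\Delta_i$ thus yields a confidence interval for the true score, at the same level. If the interval covers the true score and excludes the threshold, the decisions based on $\hPi$ and on $\Pi$ agree.

\section{Some Concluding Remarks and Perspectives}\label{sec:conclusion}

The stability of the Markov depth comes down to the fact that a geometric mean does not amplify relative errors. The same is true of any $F:\R_+^n\to\R_+$ that is non-decreasing in each coordinate and homogeneous of degree one. Indeed, with $t=\max_i\Delta_i/\epsilon$, it suffices to apply $F$ to the inequalities $\max\{1-t,0\}\,a_i\leq b_i\leq(1+t)\,a_i$. Path depths built from the minimum, a quantile or a weighted mean of the one-step depths therefore satisfy \eqref{eq:main} as well. It would be interesting to compare them as detectors of short-lived anomalies.

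\appendix
\section*{Appendix}

\section{Technical Proofs}

\noindent\textbf{Proof of Theorem \ref{th:main}:}
Put $t=\max_i\Delta_i/\epsilon$. Since $|b_i-a_i|\leq\Delta_i\leq t\,a_i$, the non-negative ratios $b_i/a_i$ all lie in the interval $[1-t,1+t]$. By \eqref{eq:between}, so does their geometric mean $D_{\hPi}(\x)/D_\Pi(\x)$, which is exactly \eqref{eq:main}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:refined}:}
Inequality \eqref{eq:average} is symmetric in the two kernels, so in proving it we may assume $D_\Pi(\x)\leq D_{\hPi}(\x)$. By \eqref{eq:amgm} applied to the ratios $b_i/a_i$,
\[
0\leq\frac{D_{\hPi}(\x)}{D_\Pi(\x)}-1\leq\frac1n\sum_i\frac{b_i-a_i}{a_i}\leq\frac1n\sum_i\frac{\Delta_i}{m_i},
\]
which is \eqref{eq:average}. If $\Delta_i\leq m_i$, then $a_ib_i\leq m_i(m_i+\Delta_i)\leq2m_i^2$. Substituting $1/m_i\leq\sqrt2\,(a_ib_i)^{-1/2}$ and $\Delta_i\leq\max_j\Delta_j$ into \eqref{eq:average} gives \eqref{eq:harmonic}. \qed

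\medskip
\noindent\textbf{Proof of Proposition \ref{prop:sharp}:}
Take $D$, $\A$ and $C_1=1$ as in Example~\ref{ex:halfspace}, with $E=\{0,1\}$ and $\x=(0,\ldots,0)$. For $0<p<q<1$ and $x\in E$, set
\[
\Pi_x=p\,\delta_0+(1-p)\,\delta_1,\qquad \hPi_x=q\,\delta_0+(1-q)\,\delta_1.
\]
Then $a_i=D_\Pi(\x)=p$, $b_i=D_{\hPi}(\x)=q$, $\Delta_i=q-p$ and $H=\sqrt{pq}$.

Every $\epsilon\in(0,p)$ satisfies $\min\{a_i,b_i\}>\epsilon$. If \eqref{eq:main} holds with a factor $K$ on its right-hand side, then $K\geq\epsilon/p$, and letting $\epsilon\uparrow p$ gives $K\geq1$.

Now take $p=1/4<q<1/2$, so that $\Delta_i<m_i$. If \eqref{eq:harmonic} holds with $K$ in place of $\sqrt2$, then $K\geq\sqrt{q/p}$, and letting $q\uparrow1/2$ gives $K\geq\sqrt2$. \qed

\begin{remark}\label{rem:comparison}{\sc (The case of large errors)}
In \cite{FC}, Theorem~3 is deduced from Theorem~4 when $\Delta_i<m_i$ for all $i$. In the other case, it is noted that the claimed bound exceeds $(7/4)D_\Pi(\x)$, and the conclusion is drawn from the fact that both path depths lie in $[0,1]$. These two observations do not suffice. In the example above with $p=1/10$ and $q=1/2$, we have $\Delta_i>m_i$ and the error is $2/5$, whereas $(7/4)D_\Pi(\x)=7/40$. The statement of \cite[Theorem~3]{FC} is nevertheless correct, since Theorem~\ref{th:main} covers errors of every size.
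\end{remark}

\end{document}
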